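# Specifying Equality of Algebraic Data Types using Catamorphism-Based Contracts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which properties of lists and binary trees can be written as contracts whose catamorphisms are defined in linear integer arithmetic and may take integer parameters. Equality of data structures was reported to be outside this class. We show that it is inside: one parameter, passed unchanged to all recursive calls, suffices to quantify over the nodes of a tree. It follows that the input-output relation of every function definable in monadic second order logic is a contract. We then determine exactly how far equality can be used. For all our data types except lists of booleans, a quantifier-free formula is equivalent to a contract if and only if it is equivalent to a formula in which equality of data structures occurs only positively, and this is decidable. We also prove that no contract says that one sequence of trees is a permutation of another. Finally, we show that on integer trees each additional parameter adds expressive power, whereas on lists any number of parameters used only in tests can be replaced by a single unrestricted one.

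## 1 Introduction

A contract specifies a program function by a precondition and a postcondition. For programs on algebraic data types (ADTs), these conditions are often written using *catamorphisms*, that is, functions defined by structural recursion, such as length, sum and sortedness (Meijer et al. 1991; Suter et al. 2010). De Angelis et al. (2022) verify such contracts by translating them into constrained Horn clauses (CHCs) and removing the ADTs by fold/unfold transformations. The resulting clauses are given to a solver for linear integer arithmetic (LIA).

Their catamorphisms have a distinctive feature: they may take a *parameter*, like `X` in `count(X,L,N)`, which is passed unchanged to the recursive calls. They also point out a limitation. A catamorphism has only one ADT argument, and from this they conclude that ADT equality cannot be specified. In particular, no contract would say that reversing a list twice gives the original list. They leave larger classes of contracts for future work.

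In this paper we ask what their class already contains. Equality is not a catamorphism, but a contract is universally quantified over its parameters, and so it can compare two values in infinitely many ways. For lists this is easy to exploit, because the parameter can be an index. For trees there is an obstacle. A catamorphism works bottom-up, and all subtrees receive the same parameter, so no subtree knows where it is. We overcome this by indexing the steps of a path by the *heights* of the nodes on it.

Our contributions concern lists and binary trees over integers and booleans, and catamorphisms definable in LIA.

(i) Contracts are closed under universal quantification over nodes, at the cost of one parameter. Hence they can specify ADT equality and the complete behaviour of every function definable in monadic second order logic (MSO), including insertion and deletion in binary search trees (Section 4).

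(ii) For all these ADTs except lists of booleans, a quantifier-free formula over ADTs and LIA is equivalent to a contract exactly when its negated ADT equalities can be eliminated. This is decidable, and one parameter then suffices (Section 5).

(iii) The usual permutation contract for sorting has no counterpart when the elements are trees (Section 5).

(iv) On integer trees, p parameters are strictly more expressive than p−1, even if the p parameters are used only in tests. On lists, any number of parameters used only in tests can be replaced by one unrestricted parameter (Section 6).

The proofs are given in the Appendix.

## 2 Preliminaries on Catamorphisms and Contracts

We identify the booleans with 0 and 1. A relation or function on integers is *definable* if it is first order definable in (ℤ, +, ≤).

The ADT sorts are list(β) and tree(β), where the *label* sort β is a nonempty product of int and bool. A tree is `leaf` or `node(l,a,r)`. We view a list as a tree whose nodes have one child, with `[]` as the leaf. Leaves do not count as nodes. The *height* ht(t) is 0 for a leaf, and otherwise is one more than the greatest height of a child.

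**Definition 1 (Catamorphisms).** A tree catamorphism with p parameters and k outputs is a function h given, for x ∈ ℤ^p, by

> h(x, leaf) = base(x),  h(x, node(l,a,r)) = comb(x, a, h(x,l), h(x,r)),

where base and comb are definable total functions into ℤ^k. A list catamorphism is defined in the same way, with one recursive call.

Definability of base and comb is our reading of the "total functions on basic sorts" of De Angelis et al. (2022). It holds in all their examples. Some such restriction is needed, since otherwise a Gödel numbering would be a catamorphism.

A tuple of catamorphisms on one sort is a catamorphism. A catamorphism can also return the labels of all subterms up to a fixed depth, and the values of another catamorphism on them, by copying these data from the children.

A *property* is a set R of tuples (z, t̄), where z is a tuple of basic values and t̄ = (t₁,…,tₙ) is a tuple of ADT values.

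**Definition 2 (Specifiable properties).** R is *specifiable with p parameters* if there are catamorphisms h₁,…,hₙ and a definable relation d such that

> (z, t̄) ∈ R  iff  for all x ∈ ℤ^p, d(x, z, h₁(x,t₁), …, hₙ(x,tₙ)).

R is *specifiable* if this holds for some p.

This is the condition that a contract of De Angelis et al. imposes on the arguments of a program predicate, with d the implication from precondition to postcondition. In their syntax each catamorphism atom has its own copy of x, and the precondition equates the copies. A component of z that is passed to a catamorphism counts as a parameter. We also allow divisibility constraints in d. None of our negative results uses the definability of d.

A *place* π = (a,u) consists of an argument number a and a sequence u of child indices. Its *depth* is the length of u. If u can be followed in tₐ, then π *exists* in t̄, and t̄|π is the subterm found there.

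**Definition 3 (Elementary formulas).** An *elementary formula* is a boolean combination of:

- atoms saying that a place exists and holds a node;
- definable conditions on z and on the labels at finitely many places, a missing label being read as 0;
- *equalities* π = π′, saying that both places exist and hold the same ADT value.

It is *positive* if it is built by ∧ and ∨ from equalities and equality-free formulas.

Thus elementary formulas are the quantifier-free formulas over ADTs and LIA, written with selectors. Equality-free ones are clearly specifiable without parameters.

## 3 A Motivating Example

The following catamorphism returns the length of a list and its `X`-th element from the end.

```
nth(X,[],N,V) :- N=0 & V=0.
nth(X,[H|T],N,V) :- nth(X,T,NT,VT), N=NT+1 & V=ite(X=N,H,VT).
```

So the double reversal property is a contract:

```
:- spec double_rev(L,RR) ==> X1=X2, nth(X1,L,N1,V1), nth(X2,RR,N2,V2)
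                             => (N1=N2 & V1=V2).
```

For trees we use the catamorphism `pick`. Here `med` abbreviates the nested `ite` expression for the median of three integers.

```
pick(X,leaf,Q,B,V) :- Q=X & ~B & V=0.
pick(X,node(L,A,R),Q,B,V) :- pick(X,L,QL,BL,VL), pick(X,R,QR,BR,VR),
    med(0,QL,QR)=3*Q+D & -1=<D & D=<1 &
    ite(D=0, B & V=A, ite(D<0, B=BL & V=VL, B=BR & V=VR)).
```

Put X₀ = X and X_{j−1} = 3X_j + D_j, with D_j ∈ {−1,0,1}. The numbers X_j approach 0 monotonically, so the median returns the `Q` of the higher child. By induction, a tree of height j has Q = X_j, and its root reads the digit D_j. That digit means *go left*, *stop here* or *go right*. The output `B` says whether the walk from the root stops at a node, and `V` is the label of that node.

Two trees are equal if and only if they yield the same `B` and `V` for all `X`. Indeed, every finite digit sequence comes from some X, and two distinct trees can be separated as follows.

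- If their heights differ and j is the greater one, take D_j = 0 and all lower digits equal to 1. Only the higher tree yields `B` true.
- If both have height j and their root labels differ, take D_j = 0.
- Otherwise two corresponding children differ. Let D_j lead to them, and choose the lower digits by induction.

This specification can be used in a proof. Consider the program

```
mirror(leaf,leaf).
mirror(node(L,A,R),node(R1,A,L1)) :- mirror(L,L1), mirror(R,R1).
```

and the claim that `mirror(T,M)` and `mirror(M,U)` imply `T=U`. We write `Y` for a triple `(Q,B,V)`, and `base` and `comb` for the constraints in the two clauses of `pick`. We express `T=U` by `pick`, add the atom `pick(-X,M,Y1)` by totality, and define

```
new(X,Y,Y1) :- mirror(T,M), pick(X,T,Y), pick(-X,M,Y1).
```

Unfolding and folding give the following clauses, which contain no trees.

```
new(X,Y,Y1) :- base(X,Y), base(-X,Y1).
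new(X,Y,Y1) :- new(X,YL,YL1), new(X,YR,YR1),
               comb(A,YL,YR,Y), comb(A,YR1,YL1,Y1).
false :- ~(B=B2 & V=V2), new(X,(Q,B,V),Y1), new(-X,Y1,(Q2,B2,V2)).
```

They are satisfied by interpreting `new(X,(Q,B,V),(Q1,B1,V1))` as `Q1=-Q & B1=B & V1=V`. In the second clause, negating and exchanging `QL` and `QR` negates `Q` and `D`, and negating `D` compensates for the exchange of the children. Hence mirroring twice is the identity.

## 4 Specifying Contracts using Node Quantification

The catamorphism `pick` reads the label of one node. In fact a parameter can place any fixed number of marks on a tree, and an arbitrary catamorphism can then be run on the marked tree.

An *r-marking* of a value t places each of the marks 1,…,r on one node of t or leaves it absent. The result is a value with label sort β × bool^r.

**Theorem 1 (Node quantification).** Let R be a property of values with r additional label bits, specifiable with p parameters. Let R^∀ hold of (z, t₁,…,tₙ) if R holds of z and of all r-markings of t₁,…,tₙ. Then R^∀ is specifiable with p+1 parameters.

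The cost of one parameter does not depend on r or n. During bottom-up evaluation, a subtree does not know which marks will finally fall inside it. So we evaluate it once for each of the 2^r possibilities.

To state the consequences, we recall deterministic MSO transductions (Courcelle and Engelfriet 2012). Join t₁,…,tₙ under an additional root, labelled 0. Equip the nodes with finitely many unary *tests*, each a definable condition on z and the label.

**Definition 4 (MSO-definable functions).** A total function f(z, t̄) with an ADT result is *MSO-definable* if:

- the nodes of the result are pairs (i,v), where i ranges over a fixed finite set and v is an input node;
- MSO formulas over the input say which pairs are present and which pair is which child of which;
- the label of (i,v) is a definable function of i, z and the label of v.

Examples are reversal, concatenation, mirroring, in-order flattening, and the usual insertion and deletion functions for binary search trees.

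**Theorem 2 (Equalities and functions).**

(i) Every positive elementary formula defines a property that is specifiable with one parameter.

(ii) For every MSO-definable f, the property t′ = f(z, t̄) is specifiable. One parameter suffices if the tests do not depend on z.

Thus a contract for deletion from a search tree need not stop at saying that the result is a search tree. It can determine the result.

## 5 Limits of Catamorphism-Based Contracts

On lists of booleans, or of tuples of booleans, binary notation is an injective catamorphism. There, equality and disequality are both specifiable without parameters. We call all the other ADT sorts *large*: they are the tree sorts and the list sorts with an integer component.

Let S be a finite set of values. Each x partitions S according to the value of h(x,·). A *fibre* of h in S is a class of any of these partitions. Although x ranges over infinitely many values, there are few fibres.

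**Lemma 1 (Counting).** For every catamorphism h with p parameters and k outputs there is a constant C with the following property. Let j, N ≥ 1, and let S consist of values of height at most j whose label components lie in [−N,N]. Then h induces at most C^j N^p partitions of S, and each has at most C^j N^k classes.

**Lemma 2 (Few fibres).** Let h be a catamorphism on a large sort and let r ≥ 1. For every sufficiently large j there is a finite set S of values of height j whose size exceeds r times the number of fibres of h in S. Some s ∈ S then belongs only to fibres with more than r elements.

**Example 1 (Disequality).** Suppose that h₁, h₂ and d specify t₁ ≠ t₂ on a large sort. Take s from Lemma 2, for h = (h₁,h₂) and r = 1. Some x falsifies d on (s,s). There is s′ ≠ s with h(x,s′) = h(x,s), so x also falsifies d on (s,s′). This is a contradiction.

By fixing some arguments, we see that t₁ = t₂ → t₃ = t₄ is not specifiable either. Nor is the input-output relation of the boolean equality test. ∎

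The next theorem says that negated equalities are the only obstacle among elementary properties.

**Theorem 3 (Characterization of elementary contracts).** Let R be defined by an elementary formula φ whose ADT arguments have large sorts. The following are equivalent:

(i) R is specifiable;

(ii) R is specifiable with one parameter;

(iii) φ is equivalent to a positive elementary formula.

It is decidable, given φ, whether these conditions hold. Moreover, R and its complement are both specifiable if and only if φ is equivalent to an equality-free elementary formula, and in that case no parameter is needed.

Beyond elementary properties, the absence of negation is not enough. The statement that an integer list is a permutation of another is specified by `count`. For sequences of trees, a statement of this kind with a fixed length is a disjunction of conjunctions of equalities, so it is specifiable by Theorem 2. But no contract works for all lengths. We write ⟨s₁,…,sₘ⟩ for the tree

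> node(s₁, 0, node(s₂, 0, … node(sₘ, 0, leaf) … )).

**Theorem 4 (Permutations).** For every label sort β, no specifiable property of two trees holds of ⟨s₁,…,sₘ⟩ and ⟨s′₁,…,s′ₘ⟩, for all m, exactly when the two sequences are permutations of each other.

The proof constructs two different multisets of trees that have the same image under h(x,·) for every x.

## 6 The Number of Parameters

One parameter is enough for every specifiable property covered by Theorem 3. We now ask whether more can ever help.

A catamorphism *uses its parameters only in tests* if base and comb depend on x only through the truth values of finitely many inequalities

> cᵢ·x ≤ gᵢ(a, ȳ).

Here cᵢ is a constant integer vector, and gᵢ is a definable function of the label a and the recursive results ȳ. In base, gᵢ is a constant. The catamorphisms `count`, `leq_all`, `nth` and membership are of this kind.

**Theorem 5 (Parameters on lists and trees).**

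(i) Let all ADT arguments of R be lists, and let R be specified by catamorphisms that use their parameters only in tests. Then R is specifiable with one parameter, not necessarily used only in tests.

(ii) For p ≥ 1, let Occ_p(z₁,…,z_p,t) say that some zᵢ is a label of the integer tree t. Then Occ_p is specifiable with p parameters used only in tests. It is not specifiable with p−1 parameters, however they are used.

So the property "one of these p keys occurs" needs at most one parameter on lists and exactly p on trees. Along a list, the digits of one parameter can supply a separate guess to every node. In a tree, many small subtrees must all use the same parameter, and Lemma 1 limits what they can learn from it.

## 7 Related Work and Conclusions

The closest work is that of De Angelis et al. (2022), whose contracts we have studied, and its continuation on catamorphic abstractions (De Angelis et al. 2024). Those papers give transformations and experiments. Theorem 2 corrects the remark of the first paper on ADT equality, and Theorem 3 identifies the part of that remark that remains true. Suter et al. (2010) and Pham et al. (2016) use the sizes of fibres of parameter-free catamorphisms to obtain decision procedures.

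Kostyukov et al. (2021) compare invariants given by first order formulas, by formulas with size constraints, and by tree automata. They observe that the clauses defining disequality, with the goal `false :- diseq(T,T)`, have no finite model. Katsura et al. (2025) synthesize integer-valued catamorphisms without parameters, and also encode disequality by clauses. Over the ADT itself, those clauses and that goal force `diseq` to be disequality. So Example 1 extends the observation: on a large sort, no LIA catamorphism, with or without parameters, can express a model.

The list catamorphism `nth` is an instance of the familiar technique of distinguished array cells (Monniaux and Gonnord 2016). Universal quantification over tree nodes is a primitive of logics such as STRAND (Madhusudan et al. 2011), and equality of trees is recognized by automata that read several trees together (Losekoot et al. 2023). Theorem 1 needs neither extension. We do not know of an earlier use of height-indexed parameters for this purpose. Counting MSO solutions by a bottom-up pass is standard (Arnborg et al. 1991).

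Deciding whether negation can be eliminated from equational formulas over terms is a classical problem (Lassez and Marriott 1987; Tajine 1993), and our use of unifiers follows that tradition. What is new in Theorem 3 is that this condition characterizes contracts.

Lemma 1 adapts the counting of sign patterns used to bound VC dimension (Goldberg and Jerrum 1995). The asymmetry between equality and disequality parallels the one in nondeterministic communication complexity (Kushilevitz and Nisan 1997). The multisets in Theorem 4 are analogues of the point sets with equal projections in discrete tomography (Matoušek et al. 2008).

Our theorems concern what can be specified. The derivation in Section 3 was done by hand, and we do not claim that existing tools find the instance `-X` that it uses. Choosing such instances automatically is the natural next step. We also leave open an exact characterization of the specifiable properties that are not elementary.

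## Appendix A. Proofs of the Lemmas

### Lemma 1 (Counting)

*Proof.* Definable functions are piecewise affine (see Cluckers 2003). Precisely, there are an integer M ≥ 1 and finitely many conditions ℓ ≥ 0 and ℓ ≡ 0 (mod M), with ℓ affine with integer coefficients, such that base and comb are affine maps with coefficients in (1/M)ℤ once the outcomes of these conditions are fixed.

For a constant K, call *form of order i* a function

> x ↦ (a·x + b) / M^{i+1},

where a ∈ ℤ^p has entries of absolute value at most K^{i+1}, and b ∈ ℤ has absolute value at most K^{i+1}N.

Choose K ≥ 2M so large that, when any of the finitely many affine expressions above is written with denominator M, the absolute values of its numerator coefficients sum to at most K. Then K depends only on h, and:

1. The affine expressions of base are forms of order 0.
2. An affine expression of comb becomes a form of order i+1 when we substitute a label with components in [−N,N], and forms of order i for the recursive results.
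3. A form of order i is also of order i+1, and so is the difference of two forms of order i.

Write x ∼ x′ if x ≡ x′ (mod M^{j+2}) componentwise, and every form of order j+1 has the same sign (negative, zero or positive) at x and x′.

Suppose x ∼ x′. We show by induction that, for every subterm t of a member of S, there is a tuple F_t of forms of order ht(t) with

> h(x,t) = F_t(x) and h(x′,t) = F_t(x′).

By the induction hypothesis and items 1–3, each expression ℓ examined at the root of t becomes a form of order at most j. Its values at x and x′ are integers of the same sign, and they differ by a multiple of M. So all conditions have the same outcomes at x and x′, and the same affine map is applied. This gives F_t.

For t, t′ ∈ S, the components of F_t − F_{t′} are forms of order j+1. They vanish at x if and only if they vanish at x′. Hence x and x′ induce the same partition.

The number L of forms of order j+1 is at most C₀^j N, for a constant C₀. A set of L affine functions on ℝ^p has at most Σ_{i≤p} 2^i·binom(L,i) ≤ (2L+1)^p sign vectors. So there are at most M^{(j+2)p}(2L+1)^p partitions. For a fixed x, each output is the value at x of one of the L forms, so there are at most L^k classes. Both bounds have the required shape. ∎

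### Lemma 2 (Few fibres)

*Proof.* By Lemma 1 there are at most C^{2j}N^{p+k} fibres.

For a tree sort, take N = 1. Let S consist of the complete trees of height j in which one label component ranges over {0,1} and the others are 0. Then |S| = 2^{2^j−1}, which exceeds rC^{2j} for large j.

For a large list sort, take j > p+k. Let S consist of the lists of length j in which one integer component ranges over {1,…,N} and the others are 0. Then |S| = N^j, which exceeds rC^{2j}N^{p+k} for large N.

In both cases, the fibres with at most r elements cover fewer than |S| values. ∎

We need one more fact, about terms that contain ADT variables but have constant labels. The *depth* of such a term is the greatest depth of a position in it.

**Lemma 3 (Separating substitutions).** Let j₁ > D and j_{i+1} > jᵢ + D for all i. Let σ map distinct variables to distinct values whose heights are among the jᵢ. Then σ maps distinct terms of depth at most D to distinct values.

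*Proof.* Suppose two distinct terms have the same instance. At some position, one has a variable y and the other has a different term q, with qσ = yσ. By assumption q is not a variable. If q is ground, then ht(qσ) ≤ D. Otherwise jᵢ < ht(qσ) ≤ jᵢ + D for some i. In neither case is ht(qσ) one of the jᵢ, a contradiction. ∎

## Appendix B. Proofs of the Theorems

### Theorem 1 (Node quantification)

*Proof.* Let h₁,…,hₙ and d specify R. Put B = 3^{nr}. Identify each digit in {0,…,B−1} with a table that gives one of the moves *left*, *stop*, *right* to every pair (a,i), where a ≤ n and i ≤ r. On lists, both *left* and *right* lead to the tail. For an integer w and j ≥ 1, let δ_j(w) = ⌊w/B^{j−1}⌋ mod B.

For a subterm s of tₐ, define the node selᵢ(s) as follows. If s is a leaf, selᵢ(s) is absent. If s has height j ≥ 1, look up the move for (a,i) in δ_j(w). Then selᵢ(s) is the root of s if the move is *stop*, and otherwise is selᵢ of the indicated child.

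Placing mark i at selᵢ(tₐ), for all a and i, gives a tuple of r-markings. Every tuple arises from some w. Indeed, heights strictly decrease along a path, so the moves leading to a given node constrain distinct digits. Different pairs (a,i) use different table entries. An absent mark is obtained by never stopping.

For I ⊆ {1,…,r}, let y_I(s) be the value of hₐ(x,·) on s, with mark i at selᵢ(s) for i ∈ I and absent for i ∉ I. We claim that

> h′ₐ((x,w), s) = ( ht(s), ⌊w/B^{ht(s)}⌋, (y_I(s))_I )

is a catamorphism.

At a leaf it returns 0, w and copies of base(x). At s = node(l,b,l′) of height j, a child of greatest height supplies ⌊w/B^{j−1}⌋. Division by the constant B gives the next quotient and the digit δ_j(w). This digit splits each I into I_left, I_stop and I_right, and

> y_I(s) = comb( x, (b, bits of I_stop), y_{I_left}(l), y_{I_right}(l′) ).

For a list, the single recursive result is y_{I∖I_stop} of the tail. All these operations are definable. Applying d to the components y_{{1,…,r}}(tₐ) specifies R^∀. ∎

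### Theorem 2 (Equalities and functions)

*Proof.* The *descriptor* of a node is its label, without marks, together with the information which of its children are leaves. The sequence of descriptors in preorder determines a value.

A parameter-free catamorphism computes the number of nodes of a marked value, and the preorder rank and descriptor of the node with mark i. The rank is:

- 1 if the root has the mark;
- one plus the rank in the left child (or tail), if the mark is there;
- one plus the size of the left child plus the rank in the right child, if the mark is there;
- 0 if the mark is absent.

Two values are therefore equal if and only if the following holds for every choice of one mark in each:

> (∗) their sizes agree, and if the two ranks are equal and positive, then the two descriptors agree.

(i) Give each occurrence of an equality π = π′ two fresh marks. Replace it by the statement that both places exist and (∗) holds for the subterms there, universally quantified over those marks. A mark outside the relevant subterm counts as absent. Since the formula is positive and the marks are distinct, all quantifiers can be moved to the front. The remaining formula is specifiable without parameters, and Theorem 1 applies.

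(ii) Mark a node v of the joined input and a node of t′. We consider only markings in which at most one of t₁,…,tₙ is marked. If none is, v is the additional root.

Preorder is MSO-definable from the child relations. So there are MSO formulas ψ_{i′,i}(v′,v) saying that (i′,v′) is present in the output and precedes or equals (i,v). The rank of (i,v) is the sum, over i′, of the number of v′ that satisfy ψ_{i′,i}.

Each such formula is recognized by a deterministic bottom-up finite automaton that reads the tests and the positions of v and v′ (Thatcher and Wright 1968). A catamorphism can compute, for each subterm, the state reached when v′ is outside it. It can also compute, for each state q, the number of positions of v′ inside it that lead to q. The counters of a node are sums of counters of its children and possibly 1, chosen by a finite case distinction. The step at the additional root is performed in d.

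The same method gives the size of the output, whether (i,v) is present, and which of its children are leaves. Its label is computed from z and the label of v. So condition (∗) for f(z, t̄) and t′, taken over all i with (i,v) present, is specifiable on marked values. Parameters are needed only to pass z to the tests. Theorem 1 concludes the proof. ∎

### Theorem 3 (Characterization of elementary contracts)

*Proof.* Theorem 2 gives (iii) ⇒ (ii), and (ii) ⇒ (i) is trivial. We prove (i) ⇒ (iii) through a monotonicity condition.

*Step 1: notation.* Let e exceed the depths of all places in φ. The *m-top* of t̄ records the leaves, nodes and labels at depths less than m. Let Eq(t̄) be the set of pairs of existing places of depth less than e that hold equal values. Membership of (z, t̄) in R depends only on z, the e-top of t̄, and Eq(t̄).

Given a tuple b̄, form a tuple P of terms by replacing each label component at depth less than e, and each subterm at depth e, by a fresh variable. The equations P|π = P|π′, for (π,π′) ∈ Eq(b̄), have a solution, namely the substitution that yields b̄. Let μ be their most general unifier.

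Up to renaming, there are only finitely many such systems of equations. So we can compute a number D ≥ e that exceeds the depths of all the resulting terms Pμ.

Let F be Pμ with its label variables replaced by their values in b̄. Then b̄ is an instance of F. All variables of F are ADT variables at depth at least e. For places of depth less than e,

> (1) (π,π′) ∈ Eq(b̄) iff F|π = F|π′.

Consider the following condition.

> (M) If (z, ā) ∈ R, the tuples ā and b̄ have the same D-top, and Eq(ā) ⊆ Eq(b̄), then (z, b̄) ∈ R.

*Step 2: (i) implies (M).* Let h₁,…,hₙ and d specify R. Take z, ā, b̄ as in (M), and construct F from b̄.

Since the D-tops agree, ā is obtained from F by putting a value at each variable occurrence. Different occurrences of one variable may receive different values. Split each variable yᵢ of F into variables yᵢ¹, yᵢ², …, so that two occurrences get the same variable exactly when they hold the same value in ā. Call the result G. Then ā is an instance of G, and for places of depth less than e,

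> (2) (π,π′) ∈ Eq(ā) iff G|π = G|π′.

The direction from right to left is clear. Conversely, a pair in Eq(ā) is in Eq(b̄), so F|π = F|π′ by (1). Corresponding variable occurrences in these two subterms hold equal values in ā, and so they are given the same variable in G.

Let r ≥ 1 bound the number of variable occurrences in F. For each sort, let h be the tuple of all the hₐ on that sort. By Lemma 2, choose for each yᵢ a height jᵢ and a value sᵢ of that height such that:

- the heights are spaced as in Lemma 3;
- for every x, at least r values of height jᵢ have the same image as sᵢ under h(x,·).

Let b̄′ be F with each yᵢ replaced by sᵢ. By (1) and Lemma 3, b̄′ has the same e-top and the same set Eq as b̄. It therefore suffices to show (z, b̄′) ∈ R.

Fix any x. For each i, choose distinct values sᵢ¹, sᵢ², … of height jᵢ with the same image as sᵢ under h(x,·). Let ā′ be G with each yᵢˡ replaced by sᵢˡ. By (2) and Lemma 3, ā′ has the same e-top and the same set Eq as ā. Hence (z, ā′) ∈ R, and d holds at x for ā′.

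Replacing a subterm by one with the same image does not change the value of a catamorphism. So each hₐ(x,·) has the same value on the a-th components of ā′ and b̄′, and d holds at x for b̄′ too. Since x was arbitrary and b̄′ does not depend on x, we get (z, b̄′) ∈ R.

*Step 3: (M) implies (iii).* For a set E of pairs of places of depth less than e, let ψ_E(z, t̄) say that there is a tuple ā with the same D-top as t̄, with Eq(ā) = E, and with (z, ā) ∈ R.

We check that ψ_E is expressed by an equality-free elementary formula. There are finitely many shapes of D-tops. Fix one. Whether some ā with given labels in its D-top has Eq(ā) = E is invariant under applying a permutation of ℤ to all integer label components. So this condition is a boolean combination of equations between integer components and of values of boolean components. When such an ā exists, the condition (z, ā) ∈ R is φ with each equality replaced by the truth value that E gives it.

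Now R is defined by the positive formula

> ⋁_E ( ψ_E ∧ ⋀_{(π,π′)∈E} π = π′ ).

A member (z, t̄) of R satisfies the disjunct for E = Eq(t̄). Conversely, a tuple satisfying a disjunct is in R by (M).

*Step 4: decidability.* We have shown that (i), (ii), (iii) and (M) are equivalent. The number D is computed from φ alone. After quantifier elimination in the arithmetic conditions, the existence of z, ā, b̄ violating (M) is a quantifier-free satisfiability problem over ADTs and LIA. Such problems are decidable (Barrett et al. 2007; Nelson and Oppen 1979).

*Step 5: complements.* An equality-free formula and its negation are specifiable without parameters. Conversely, suppose that R and its complement are both specifiable. Then both satisfy (M), with the same D.

Given a D-top, fill the places of depth D with distinct variables, and apply a substitution as in Lemma 3. The resulting tuple ā has Eq(ā) ⊆ Eq(b̄) for every b̄ with that D-top. By (M) for R and for its complement, (z, b̄) ∈ R if and only if (z, ā) ∈ R. So membership depends only on z and the D-top, and R is defined by the equality-free formula ⋁_E ψ_E. ∎

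### Theorem 4 (Permutations)

*Proof.* Suppose that h₁, h₂ and d specify such a property, and put h = (h₁,h₂). By Lemma 2 there is a finite set S of trees with more elements than fibres.

Consider the homogeneous linear system with one unknown λ_s for each s ∈ S, and one equation Σ_{s∈Φ} λ_s = 0 for each fibre Φ. It has more unknowns than equations, so it has a nonzero integer solution.

Let the sequence A contain λ_s copies of each s with λ_s > 0. Let A′ contain −λ_s copies of each s with λ_s < 0. They have equally many members in every fibre, and hence the same length. They are nonempty and have no member in common. So some x falsifies d on (⟨A⟩, ⟨A′⟩).

For this x, we can rearrange A into a sequence A″ whose i-th member has the same image under h(x,·) as the i-th member of A′. Then h₂(x,⟨A″⟩) = h₂(x,⟨A′⟩). So x falsifies d on (⟨A⟩, ⟨A″⟩), although A″ is a permutation of A. This is a contradiction. ∎

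### Theorem 5 (Parameters on lists and trees)

*Proof.* (i) Let q ≥ 1 bound the total number of inequalities in the catamorphisms. Read a new parameter w in base 2^q. Its (j+1)-st digit is a guess for the outcomes of all inequalities at the suffixes of length j.

For each list, a catamorphism with the single parameter w extracts one digit per step. It runs the original computation with the guesses in place of the true outcomes, and obtains a result ȳ. For each of its inequalities cᵢ·x ≤ gᵢ it also keeps two numbers:

- uᵢ, the least value of gᵢ at a step where the guess was *true*;
- lᵢ, the greatest value of gᵢ at a step where the guess was *false*.

Flags record missing bounds, which are read as +∞ and −∞ respectively.

By induction along each list, the guesses are the true outcomes for x if and only if lᵢ < cᵢ·x ≤ uᵢ for all i. In that case the computed results are the true ones. Moreover, for every x some w encodes the true outcomes. Hence R is specified, with parameter w, by the definable relation

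> ∀x ( ⋀ᵢ lᵢ < cᵢ·x ≤ uᵢ → d(x, z, ȳ₁, …, ȳₙ) ).

(ii) The upper bound follows from p membership catamorphisms, with parameters equated to z₁,…,z_p.

Suppose that d and a catamorphism h with p−1 parameters and k outputs specify Occ_p. Put m = pk+1. Let S be the set of trees that consist of a left branch of m nodes with labels in {1,…,N}. We let N grow, with h, p and m fixed. By Lemma 1, h induces O(N^{p−1}) partitions of S, each with O(N^k) classes.

For a p-element set Z ⊆ {1,…,N}, let S_Z be the set of trees in S with no label in Z. Let t_Z = ⟨s₁, s₂, …⟩, where the sᵢ enumerate S_Z. Take the elements of Z as the keys. Then Occ_p fails on t_Z, so some x_Z falsifies d.

The set S_Z is a union of classes of the partition induced by x_Z. Otherwise we could replace some sᵢ by a tree of S∖S_Z with the same image. Then Occ_p would hold while x_Z still falsified d.

There are Ω(N^p) sets Z, so Ω(N) of them give the same partition Π. The sunflower lemma (Erdős and Rado 1960) states that a family of more than p!(r−1)^p sets of size p contains r sets whose pairwise intersections all coincide. We thus obtain sets Z₁,…,Z_r with partition Π, where r = Ω(N^{1/p}), such that each Zᵢ has an element aᵢ belonging to none of the others.

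For each m-element set J ⊆ {1,…,r}, take a tree in S whose labels are the aᵢ with i ∈ J. It belongs to S_{Zᵢ} exactly when i ∉ J. Since each S_{Zᵢ} is a union of classes of Π, different sets J give trees in different classes. So Π has at least binom(r,m) = Ω(N^{k+1/p}) classes. This contradicts the bound O(N^k). ∎
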